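# Maximum Weight Capacitated *b*-Matching in Simple General Graphs in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that, with high probability, computes a maximum weight capacitated *b*-matching in a simple, not necessarily bipartite, graph on $n$ vertices in $n^2\log^{O(1)}(nWU)$ time. Here the weights are integers of absolute value at most $W$, and the quotas and capacities are integers at most $U$. For dense graphs with polynomially bounded data this is nearly linear in the input size. The earlier bounds for such graphs were about $n^3$ in general and $n^{8/3}$ for unit capacities. The same running time holds for minimum weight $f$-factors and $T$-joins in simple graphs, and for minimum cost integral bidirected flows with boundedly many parallel edges.

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. Each edge has an integral weight $w(e)\in[-W,W]$ and a capacity $u(e)\in\{0,\dots,U\}$. Each vertex has a quota $b(v)\in\{0,\dots,U\}$. A *capacitated b-matching* takes each edge $e$ at most $u(e)$ times and meets each vertex $v$ at most $b(v)$ times. We want one of maximum weight.

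Kao et al. [15] decomposed bipartite weighted matching into $W$ unweighted problems. Huang and Kavitha [14] did the same for matching in general graphs (see also Pettie [18]) and for bipartite capacitated *b*-matching. They asked about the common generalization, *b*-matching in general graphs.

Both special cases have since become much faster. The bipartite problem is a minimum cost flow problem and takes almost linear time [6]. An almost linear algorithm for maximum cardinality matching [17] gives $Wm^{1+o(1)}$ time for weighted matching. When weights, capacities and odd cycles are all present, however, the best bound we know comes from Anstee's method [1, 10]. It solves the fractional problem and then runs $O(n)$ primal-dual searches, each of which reads the whole graph.

We show that the general problem can be solved in $\tilde O(n^2)$ time (Theorem 1 and Corollary 1). Throughout, $\tilde O$ hides powers of $\log(nWU)$. We do not reduce to $W$ unweighted instances; the factor $W$ is avoided altogether. Table 1 compares the bounds. For $b\equiv1$, the earlier algorithms remain faster on sparse graphs.

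**Table 1.** Algorithms for simple general graphs. Here $\omega$ is the exponent of matrix multiplication.

| Running time | Algorithm | Note |
|---|---|---|
| $\tilde O(nm)$ | Anstee [1], Gabow [10], with [4] | |
| $\tilde O(W\,b(V)^{\omega})$ | Gabow and Sankowski [12] | |
| $\tilde O(mn^{2/3})$ | Duan et al. [7], Gabow [11] | $u\equiv1$ |
| $O(m\sqrt n\log nW)$ | Duan et al. [8] | $b\equiv1$ |
| $Wm^{1+o(1)}$ | [14, 18], with [17] | $b\equiv1$ |
| $n^{2+o(1)}$ | Li et al. [16] | unweighted, unit capacities |
| $\tilde O(n^2)$ | This paper | randomized |

Our algorithm works in scales, each of which halves a duality gap. Most augmenting trails are found by *trial searches*, which see few edges and whose dual changes are thrown away. We pay for such a trail by perturbing the weights slightly. Once cheap trails are nearly exhausted, a constant number of ordinary searches makes a large dual step.

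At the next scale the perturbation is undone. This spoils the blossoms, and we rebuild them recursively. An example in [14] shows that one cannot in general split an instance by subtracting odd-set duals from the weights. Inside a blossom we therefore subtract only vertex potentials, and the odd-set duals become prices on its boundary.

**Earlier ideas that we use.** The closest work is the unweighted algorithm of Li, Li and Zhang [16], which builds on a maximum flow algorithm of Li. It searches a sample drawn with the help of expanders and updates sampling weights multiplicatively at random. It also treats large blossoms separately, and it tracks the weights along a fixed optimal flow. Section 3 uses all of these ideas. Expanders were used earlier to detect changing slacks by van den Brand et al. [5]. Duan, Pettie and Su [8] introduced the plan of discarding large blossoms, re-solving small ones, and postponing a few free vertices.

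Our contribution is to make sampling work for a *weighted* search with inherited blossoms, and to turn the resulting approximate trails into an exact algorithm for arbitrary capacities.

Besides the classical search recalled in Section 2, we use two results.

**(F)** A minimum cost flow and optimal potentials in a directed graph with integral data can be found in $\tilde O(m+n^{1.5})$ time with high probability [4, 3].

**(E)** The edges of a graph undergoing adaptive insertions and deletions can be kept partitioned into $\phi$-expanders, with $1/\phi=\log^{O(1)}n$, so that each vertex lies in $O(\log n)$ of them. The amortized time is $\log^{O(1)}n$ per initial edge and per update, with high probability [2, 19]. In a $\phi$-expander, every vertex set $X$ with at most half of the volume is left by at least $\phi\operatorname{vol}(X)$ edges.

We fix $L=C\log^2(nWU)$ for the original input, where $C$ is a large constant, and put
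$$\varepsilon=1/L,\qquad \rho=4L,\qquad k_0=\rho/\varepsilon .$$
These values do not change in recursive calls.

## 2. Signed networks and the primal-dual search

A *network* consists of a matrix $A$ with rows indexed by $V$ and an integral demand vector $b$. Each column is an *edge* and has two nonzero entries, or is a *half-edge* and has one. All nonzero entries are $\pm1$. Every column has a cost and an integral capacity.

We regard a column of capacity $u$ as $u$ *units*. Interchangeable units are stored by their count, and $N$ is the total number of units. An *assignment* $x$ gives each unit the value 0 or 1, and it is *feasible* if $Ax=b$. We seek a feasible assignment of minimum cost $c\cdot x$.

A *port* is a pair $(v,\sigma)$ with $v\in V$ and $\sigma=\pm1$. The *holes* of $x$ are $|(b-Ax)_v|$ copies of the port $(v,\operatorname{sign}(b-Ax)_v)$, for each $v$. Relative to $x$, each unit defines an *arc*, which is the operation of flipping its value. The arc has an *end* at $(v,\sigma)$ if the flip adds $\sigma$ to $(Ax)_v$. A *trail* is a sequence of distinct arcs in which consecutive arcs meet at opposite ports of a vertex. A unit *leaves* $S\subseteq V$ if exactly one of its ends is in $S$.

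**Definition 1.** A *dual* consists of potentials $y_v$ and a laminar family $\mathcal B$ of vertex sets. Each $S\in\mathcal B$ has a value $z_S\ge0$ and a *pattern* $\pi_S$, which gives a value 0 or 1 to every unit leaving $S$. We require that $b(S)+\sum_a\pi_S(a)$ is odd, and that nested sets have the same pattern on units leaving both.

A unit leaving $S$ *deviates* at $S$ if $x_a\ne\pi_S(a)$. Let $d_S(x)$ be the number of deviating units plus the number of holes in $S$. This number is always odd. If it is 1, the deviating unit or hole is the *base* of $S$.

The *reduced cost* of a unit is
$$r_a(t)=(c_a-y\cdot A_a)\,t-\sum_{S:\ a\text{ leaves }S}z_S\,[t\ne\pi_S(a)]+\text{const},$$
with the constant chosen so that $\min(r_a(0),r_a(1))=0$. Put
$$\operatorname{gap}(x)=\sum_a r_a(x_a)+\sum_{S\in\mathcal B}z_S\,(d_S(x)-1)\ \ge 0. \tag{1}$$
On feasible assignments, $\operatorname{gap}(x)-c\cdot x$ is constant. Hence a feasible assignment of gap zero is optimal.

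**Definition 2.** A *state* consists of costs, a dual and an assignment $x$ such that $\operatorname{gap}(x)=0$, and every $S\in\mathcal B$ has $d_S(x)=1$ and is a blossom in the sense of Edmonds and Johnson [9]. The *slack* of the arc $a$ is $r_a(1-x_a)$.

In a blossom $S$, the children (sets or single vertices) are joined in a cycle by *cycle units*, which have $r_a\equiv0$. A blossom can be *rebased* at any of its ports $p$. This sets the cycle units inside $S$ so that, if the units leaving $S$ follow the pattern, then $p$ is the only hole in $S$ and all sets within $S$ have $d=1$.

### 2.1. The search

We recall the search of Edmonds and Johnson [9]; Gabow [10] treats it in detail in the language of $f$-factors. It starts from a state and a set of *visible* arcs, which includes the bases and cycle units. A *node* is a maximal set of $\mathcal B$ or a vertex in no set. The search grows a forest from the nodes containing holes and changes the dual continuously with a time parameter $\theta$.

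Let $\hat y$ and $\hat z$ be the changes made so far. The *level* of a port $p=(v,\sigma)$ is $\delta(p)=\sigma\hat y_v+\sum_{S\ni v}\hat z_S$. The slack of an arc $a$ has decreased by
$$\Delta(a)=\sum_{\text{ends }(v,\sigma)\text{ of }a}\sigma\hat y_v+\sum_{S:\ a\text{ leaves }S}\pm\hat z_S ,$$
where the sign is negative exactly when $a$ is the base of $S$. We use the following standard properties.

- **(S1)** Only the duals of nodes change, at rates $0$ or $\pm1$. A set whose value rises is *outer*. A set whose value falls is *inner*, and it is expanded when its value reaches zero. Each set is labelled at most once. A new set is outer, and its base is a hole or an arc of the forest. Once the level of a port starts rising, it rises at rate 1 until the end. Every hole rises from time 0.
- **(S2)** Visible arcs keep nonnegative slack, and all sets keep $d_S(x)=1$. The search *succeeds* when it finds a trail of $O(n)$ zero-slack arcs whose flip fills one or two holes, creates none, and keeps $d_S=1$ for all current sets.
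- **(S3)** There are $O(n)$ grow, shrink, expand and augment steps, each triggered by at most one arc. We say that this arc is *used*. Under a fixed tie-breaking order, an arc that is never used has no effect on the run. With the priority queues of [13], the time is $\tilde O(1)$ per vertex and visible arc. Making an arc of nonnegative slack visible during the search is one more insertion into these queues.

Let $x^*$ be any assignment, and let $F$ be the set of arcs on which it differs from $x$. Comparing the coefficients of each $\hat y_v$ and $\hat z_S$ gives
$$\sum_{a\in F}\Delta(a)=\sum_{\text{holes }p\text{ of }x}\delta(p)-\sum_{\text{holes }p\text{ of }x^*}\delta(p)+\sum_S\hat z_S\,(d_S(x^*)-1). \tag{2}$$
This remains true if some of the $\hat z_S$ are replaced by zero throughout.

Call an arc *ordinary* if it is neither a base nor a cycle unit at the start of the search. Among ordinary arcs with the same ends, it suffices to make the two cheapest visible. Indeed, at most one of them enters the forest and becomes a base. The other has the same $\Delta$ as the hidden ones and no larger slack. We keep the ordinary arcs with given ends in a heap ordered by cost.

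A *full search* does this for all possible ends and keeps its dual changes. It takes $\tilde O(n^2)$ time and leaves a state, whether it augments or is stopped early. If the holes of $x^*$ are obtained by deleting $\mu$ holes of $x$, then by (2)
$$\text{a full search of duration }\theta\text{ lowers }\operatorname{gap}(x^*)\text{ by }\mu\theta. \tag{3}$$

### 2.2. Auxiliary vertices

We modify networks in two ways, each time adding a vertex of demand zero. *Subdividing* a unit replaces it by two units that meet the new vertex with opposite signs. *Sealing* a half-edge unit attaches its missing end to a new vertex of potential zero, which forces the unit to be 0 in every feasible assignment.

**Proposition 1.** *In a state without holes, an auxiliary vertex that meets only a sealed unit, or only the two pieces of a subdivided unit, can be removed. The sealed unit is deleted, or the pieces are merged with their costs added. The result is a state, and no value is added to the sets in total.*

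*Proof.* A sealed unit has value 0. Delete it, together with the sets whose base it is. These form a chain closed under taking ancestors, so no remaining cycle unit is affected, and other slacks only increase.

Now consider a subdividing vertex, and suppose first that it lies in no set. If neither piece deviates at the sets containing both outer ends, merging only increases the total slack of the pieces. Otherwise one piece is the base of all those sets. Their contributions to the two pieces cancel, and we delete them as before.

If the vertex lies in a set, the pieces are consecutive on the cycle of the smallest such set $S$, and the merged unit takes their place. Should this leave $S$ with a single child, both have the same base. We then identify them and add their values. The merged unit becomes an interior unit of nonnegative slack. ∎

We call this operation *cleaning*.

## 3. Finding cheap augmenting trails

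### 3.1. Trial searches and purchases

A *trial search* may make arcs visible at any time. If $\Delta(a)$ already exceeds the slack of a newly visible arc, the search pretends that the initial slack equalled the current $\Delta(a)$. All dual changes are discarded at the end.

Suppose a trial search succeeds at time $\theta$ and fills $j$ holes. Each arc of its trail has initial slack at most $\Delta(a)$, and each expanded set has $\hat z_S=-z_S$. By (2), flipping the trail gives an assignment whose gap, for the original dual, is at most $j\theta$. We then *purchase* the trail.

1. Flip the trail. For every set that is maximal among those with $d_S=1$, restore its old interior and rebase it to fit its new base. Call the result $x'$. This changes no hole and does not increase the gap.
2. Delete all sets that still have $d_S(x')\ge3$. The reduced cost of a unit leaving such a set gains the term $z_S[t\ne\pi_S(a)]$.
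3. Each reduced cost is now, up to a constant, a sum of nonnegative terms: its old reduced cost and the terms from step 2. Change the cost of the unit so as to cancel every term that is positive at $x'_a$.

**Lemma 1.** *Let $g=\operatorname{gap}(x')\le j\theta$. A purchase produces a state. It changes the values and costs of $O(n)$ units, and the costs change by at most $2g$ in total. For every $x^*$, the new gap is at most $\operatorname{gap}(x^*)+g/2$. If the holes of $x^*$ are among those of $x'$, the new gap is at least $\operatorname{gap}(x^*)-g$.*

*Proof.* The surviving sets keep their cycles, and $x'$ has new gap zero. A deleted set contributes $z_S(d_S(x')-1)\ge2z_S$ to $g$. It causes cost changes of at most $z_Sd_S(x')$, which gives the bound $2g$.

For $x^*$, the term $z_S(d_S(x^*)-1)$ is replaced by $z_S$ times the number of units that deviate at $S$ in $x^*$ but not in $x'$. This is an increase of at most $z_S$. Under the condition on holes, it is a decrease of at most $z_S(d_S(x')-1)$. The cancelled old reduced costs cause a further decrease, between 0 and $\sum_a r_a(x'_a)$. ∎

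To measure how many cheap trails remain, define the *surplus*
$$\operatorname{sur}(h)=\max\{\mu h-\operatorname{gap}(x^*)\},$$
taken over all $x^*$ whose holes are obtained by deleting $\mu\ge0$ holes of $x$. It is nondecreasing in $h$. With $k$ holes it lies in $[0,kh]$. By Lemma 1,
$$\text{a purchase found at time }\theta\le h\text{ lowers }\operatorname{sur}(h)\text{ by at least }h-\theta. \tag{4}$$

### 3.2. The sampling procedure

A *burst* is a sequence of trial searches with parameters $h>0$ and $\kappa$, where $1/2\le\kappa=O(n)$. Put $s=30n/\kappa$. A set is *big* if it has more than $s$ vertices, and *small* otherwise.

A *pair* consists of two ports at distinct vertices. *Activating* a pair makes its two cheapest ordinary arcs visible. Each pair has a *credit* $\gamma\in\{\gamma_0,2\gamma_0,4\gamma_0,\dots\}$, where $\gamma_0=\varepsilon h/N$. Roughly, the credit is the amount by which we let the pair be violated unnoticed.

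During a search, let $\delta'(p)$ be the level of $p$ with all big sets omitted. Let $t(v)$ be the sum of $\hat z_S$ over the big outer sets containing $v$. Here and below, a set keeps its label after it is absorbed or expanded. For a port $p$ at $v$, put
$$\alpha(p)=(t(v)+\delta'(p))^+,\qquad \beta(p)=(t(v)-\delta'(p))^+ .$$
By (S1), both $\alpha(p)$ and $t(v)$ have the form $(\theta-\theta_0)^+$ for some starting time $\theta_0$. The function $\beta(p)$ has slope at most 1. The *stretch* of a pair $\{p,p'\}$ at vertices $u,v$ is
$$\operatorname{str}=|\alpha(p)-\beta(p')|+|\alpha(p')-\beta(p)|+|t(u)-t(v)|\ \le\ 2|\delta'(p)+\delta'(p')|+3|t(u)-t(v)|. \tag{5}$$

Take a *tail* copy and a *head* copy of every port. Represent each pair by two edges, joining the tail copy of either port to the head copy of the other. For each credit value, we use (E) to keep the corresponding edges partitioned into expanders. An occurrence of a port copy in an expander is called a *monitor*. Each pair thus has four monitors.

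We follow two *signals*. The first is $\alpha$ on tails and $\beta$ on heads. The second is $t$ on both. For a signal $f$ and an expander, let $\bar f=(\theta-\bar\theta)^+$, where $\bar\theta$ is the first time at which tails carrying at least half of the tail volume have started. Thus $\bar f$ is a degree-weighted median of the tail values.

The *lead* of a monitor is the sum, over both signals, of $(f-\bar f)^+$ for a tail and $(\bar f-f)^+$ for a head. By the slope properties above, **leads are continuous and never decrease**.

**Burst$(\kappa,h)$**

1. Give every pair credit $\gamma_0$.
2. Repeat $\lceil\kappa/10\rceil$ times:
   - (a) Start a trial search. Make visible the bases, the cycle units, and the two cheapest ordinary one-ended arcs at each port. Activate all pairs lying inside a small set.
   - (b) Whenever the lead of a monitor in an expander of credit $\gamma$ first reaches a value $\lambda\in\{\gamma_0,2\gamma_0,\dots,\gamma\}$, activate the pair of each incident edge independently with probability $\lambda/\gamma$. Stop on success or at time $h$.
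   - (c) Call a pair *exempt* if, at some time in this search, it lay inside a small set or one of its arcs was a base. Double the credit of every other pair with $\gamma<n^2h$, with probability $\varepsilon^2\min(1,\operatorname{str}/\gamma)$.
   - (d) Reset to $\gamma_0$ the credit of every pair with a used arc. On success, purchase the trail, and also reset the pairs of the new arcs of all units whose value changed.

**Lemma 2.** *With probability at least $3/4$, a burst takes $\tilde O(n^2)$ time.*

*Proof.* Consider a signal $f$ on an expander of credit $\gamma$ at the end of a search. For $\lambda\ge0$, each of the sets $\{f>\bar f+\lambda\}$ and $\{f<\bar f-\lambda\}$ has at most $3/4$ of the volume. Applying expansion to them and integrating over $\lambda\in[0,\gamma]$ gives
$$\sum_{\text{monitors }i}\deg(i)\min(\gamma,|f_i-\bar f|)\ \le\ \frac6\phi\sum_{\text{edges }ij}\min(\gamma,|f_i-f_j|). \tag{6}$$
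Leads never decrease, and the probabilities in (b) grow geometrically. So the expected number of activations in (b) is $\tilde O(1)$ times the expectation of
$$Q=\sum_{\text{pairs}}\min(1,\operatorname{str}/\gamma).$$

Step (c) is implemented within the same bound. At each monitor $i$, sample incident edges with probability $\min(1,\sum_f|f_i-\bar f|/\gamma)$. A pair is then sampled with probability at least $\frac12\min(1,\operatorname{str}/\gamma)$, and we thin the sample to the required probability.

There are $O(ns)$ exempt pairs. Stretches are $O(h)$, so pairs with $\gamma\ge n^2h$ contribute $O(1)$ to $Q$. The remaining part of $Q$ is $\varepsilon^{-2}$ times the expected number of doublings. A credit doubles $O(L)$ times between resets, and each search makes $O(n)$ resets. Hence the whole burst has $\tilde O(n^2)$ credit changes, which also bounds the work of (E).

Finally, the events in (b) are scheduled in a priority queue. The slopes of $\delta'$ and $t$ at a port change only when it starts rising, when it joins a big outer set, or when a small node containing it is labelled or expanded. This happens $O(ns)$ times per search. The remaining time is therefore $\tilde O(ns)$ per search, or $\tilde O(\kappa ns)=\tilde O(n^2)$ in all. Markov's inequality completes the proof. ∎

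**Lemma 3.** *Suppose that some $x^*$, whose holes are obtained by deleting $\mu\le4\kappa/\varepsilon$ holes of $x$, has $\operatorname{gap}(x^*)\le(\mu-\kappa)h$. Then, with probability at least $1/2$, at least half of the searches of the burst succeed.*

*Proof.* We keep $x^*$ fixed throughout. Consider a search preceded by $i<\kappa/10$ others, and condition on the past. Let $F$ be the set of arcs on which $x^*$ differs from the current assignment. The current assignment has $\mu'\ge\mu-2i\ge0$ more holes than $x^*$.

Write the current gap of $x^*$ as $g=\ell+P$, where $\ell$ is the total slack of $F$ and $P=\sum_S z_S(d_S(x^*)-1)$. Lemma 1 gives $g\le(\mu-\kappa+i)h$. At any time there are at most $n/s$ big nodes, so
$$\sum_{S\text{ big}}|\hat z_S|\le B:=\kappa h/30 .$$

*The excess of an arc.* Let $\Delta_0$ be $\Delta$ with the big outer sets omitted. For an arc $a$ at vertices $u,v$, let $M_u$ be the sum of $\hat z_S$ over the big outer sets containing $u$ but not $v$, and define $M_v$ symmetrically. For a missing end, take $M_v=t(v)=0$. Put
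$$R(a)=\Delta(a)-2\min(M_u,M_v)=\Delta_0(a)+|t(u)-t(v)|-2m(a),$$
where $m(a)$ is the sum of $\hat z_S$ over the big outer sets with base $a$. Note that $\Delta-R$ is nonnegative and nondecreasing in time, and that $\sum_a m(a)\le B$.

The *excess* $e(a)$ is the positive part of the final $R(a)$ minus the true initial slack of $a$. Let
$$X=\sum_{a\in F}e(a),\qquad T=\sum_{a\in F}|t(u)-t(v)| .$$

*A failed search has large excess.* Apply (2) with the big outer sets omitted. Each set contains at most one hole of $x$, no level exceeds $\theta$, and $\hat z_S\ge-z_S$. Therefore
$$\sum_{a\in F}\Delta_0(a)\ge\mu'\theta-P-B. \tag{7}$$
Since $\sum_F R^+\le\ell+X$, it follows that
$$X\ge\mu'\theta+T-g-3B. \tag{8}$$
If the search fails, then $\theta=h$, and so $X\ge(\kappa-3i)h-3B\ge\kappa h/2$.

*The stretch of $F$ is bounded.* From (8), $T\le X+g+3B$. Also $\sum_F\Delta_0^+\le\ell+X+2B$, so (7) gives
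$$\sum_F|\Delta_0|\le2\ell+2X+P+5B .$$
For an arc of a nonexempt pair, $\delta'(p)+\delta'(p')$ differs from $\Delta_0(a)$ only by the $\hat z_S$ of the big inner sets that it leaves. At most $d_S(x^*)$ such arcs of $F$ leave $S$, and $|\hat z_S|\le z_S$. These differences therefore total at most $P+B$. By (5),
$$\sum_{a\in F\text{ in nonexempt pairs}}\operatorname{str}(a)\le7X+7g+21B. \tag{9}$$

*Excess is paid for by resets.* Bases and cycle units of the initial state have no excess. Neither do one-ended arcs or arcs of pairs activated in (a). Fix any other pair $\{p,p'\}$, of credit $\gamma$, and let $D$ be the largest lead of its four monitors. We claim that at all times its nonbase arcs satisfy
$$R\le\delta'(p)+\delta'(p')+|t(u)-t(v)|\le6D. \tag{10}$$
The first inequality holds because big inner sets have $\hat z_S\le0$, while any small set containing both ports is new and has $\hat z_S\ge0$.

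For the second, each of $\alpha(p)-\beta(p')$, $\alpha(p')-\beta(p)$ and $|t(u)-t(v)|$ is at most $2D$. We may assume that $\delta'(p)+\delta'(p')>0$ and $\delta'(p)\ge\delta'(p')$. If $\beta(p')=0$, this sum is at most $2\alpha(p)\le4D$. Otherwise it equals $\alpha(p)-\beta(p')+t(v)-t(u)\le4D$. This proves (10).

The pair is activated at the latest when $D=\gamma$. A visible arc whose slack was not raised has no excess. If its slack was raised, then $\Delta$, and hence $R$, never again exceeds its value at activation. Hidden ordinary arcs have no more excess than the visible nonbase one. Thus $e(a)\le6\gamma$ for every arc of the pair.

Now fix the coins of all other pairs, and consider the run in which this pair is never activated. Let $Y$ be the excess of its cheapest ordinary arc in that run. Suppose $Y\ge12\gamma_0$, and let $\theta_1$ be the first time at which $R$ exceeds the slack of that arc by $Y$.

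By (10), some monitor of the pair has lead at least $Y/12$ strictly before $\theta_1$. So in the actual run the pair is activated before $\theta_1$ with probability at least $\min(1,Y/(24\gamma))$. In that event one of its arcs must be used. Otherwise the two runs would coincide, and at time $\theta_1$ the value $\Delta$ would exceed both the slack and its value at activation, contrary to (S2).

If no arc of the pair is used, the runs coincide and $e(a)\le\min(Y,6\gamma)$. Combining the cases,
$$\mathbb E\,e(a)\le30\gamma\Pr[\text{an arc of the pair is used}]+12\gamma_0. \tag{11}$$

*The potential.* Let $\Psi$ be the sum, over the two-ended arcs of $F$, of the credits of their pairs. By (11), the resets of used pairs lower $\Psi$ by at least $\mathbb EX/30-2N\gamma_0$ in expectation. By (9), doubling raises it by at most $\varepsilon^2(7\,\mathbb EX+7g+21B)$. Arcs that enter $F$ in a purchase have credit $\gamma_0$.

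Since $g\le4\kappa h/\varepsilon$ and $N\gamma_0=\varepsilon h$, the expected change of $\Psi$ is at most
$$-\mathbb EX/40+O(\varepsilon\kappa h)\ \le\ -\frac{\kappa h}{80}\Pr[\text{the search fails}]+O(\varepsilon\kappa h).$$
Initially $\Psi\le\varepsilon h$, and always $\Psi\ge0$. The expected fraction of failed searches is therefore $O(\varepsilon)\le1/4$, and Markov's inequality finishes the proof. ∎

## 4. The algorithm

From now on, $n$ is the number of vertices of the network given to the current recursive call. All networks derived from it have $O(n)$ vertices. A set is *large* if it has more than $n/\rho$ vertices.

### 4.1. Filling all but a few holes

The following procedure receives a state and a gap parameter $\Gamma$.

**Reduce$(\Gamma)$.** While the number $k$ of holes exceeds $k_0$, run a *phase*.

1. Put $h=\varepsilon\Gamma/k$, $\kappa_j=k/2^j$ and $h_j=(1-\varepsilon)^jh$.
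2. For $j=1,\dots,\lceil\log_2k\rceil$, repeat Burst$(\kappa_j,h_j)$ until $L$ consecutive bursts are rejected.
   - (a) A burst is *rejected*, and its purchases are undone, if it exceeds the time bound of Lemma 2 or fewer than half of its searches succeed.
   - (b) If at any moment at most $(1-\varepsilon)k$ holes remain, keep the purchases and end the phase at once.
3. Run full searches, augmenting whenever possible, for a total duration of $h/4$.

**Lemma 4.** *Suppose the initial state has $O(n)$ holes and no large set, and some feasible $x^\circ$ has gap $O(\Gamma)$. With high probability, Reduce takes $\tilde O(n^2)$ time, changes the costs by at most $\Gamma/8$ in total, and leaves large sets of total value at most $\Gamma/8$.*

*Proof.* All $h_j$ lie in $[h/2,h]$. We claim that $\operatorname{sur}(h_j)\le\kappa_jh$ after iteration $j$ of step 2. This is trivial for $j=0$.

During iteration $j$, each purchase lowers $\operatorname{sur}(h_{j-1})\le2\kappa_jh$ by at least $\varepsilon h/2$, by (4). So only $O(1/\varepsilon)$ bursts are accepted.

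Suppose that $\operatorname{sur}(h_j)>\kappa_jh$ before a burst, and let $x^*$ and $\mu$ attain this surplus. Then $\operatorname{gap}(x^*)\le(\mu-\kappa_j)h_j$. Also $\mu\varepsilon h/2\le\operatorname{sur}(h_{j-1})$, so $\mu\le4\kappa_j/\varepsilon$. By Lemmas 2 and 3, the burst is rejected with probability at most $3/4$. Thus $L$ consecutive rejections occur with probability at most $(3/4)^L$, and the claim follows.

In particular, $\operatorname{sur}(h/2)\le h$ when step 3 begins. If that step fills $\mu$ holes, then by (3) its final assignment had gap at most $\mu h/4$ at the start of the step. Hence $\mu\le4$, and the phase takes $\tilde O(n^2)$ time.

The purchases kept in a phase fill at most $2\varepsilon k$ holes. By Lemma 1, they change the costs, and raise $\operatorname{gap}(x^\circ)$, by $O(\varepsilon^2\Gamma)$. There are $O(\varepsilon^{-1}\log n)$ phases that end in step 2(b). In every other phase, step 3 lowers $\operatorname{gap}(x^\circ)$ by at least $(k/2)(h/4)=\varepsilon\Gamma/8$. Since this gap stays nonnegative, there are $O(1/\varepsilon)$ such phases. The total change in costs is thus $O(\varepsilon\Gamma\log n)\le\Gamma/8$.

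Finally, the full searches have total duration $O(\Gamma/k_0)$, and at any time there are $O(\rho)$ large nodes. Large sets therefore acquire total value $O(\rho\Gamma/k_0)=O(\varepsilon\Gamma)\le\Gamma/8$. ∎

### 4.2. Rebuilding the blossoms

Restoring the true costs destroys the state. What remains is the following weaker object.

**Definition 3.** A *$\Gamma$-certificate* is a feasible assignment $x^\circ$ together with a dual, such that $\operatorname{gap}(x^\circ)\le\Gamma$, every set has $d_S(x^\circ)=1$, and no set is large.

The next procedure turns a $\Gamma$-certificate on at most $2n$ vertices into a state. Put $\tau=\Gamma/n$. Call a unit *exceptional* if it is a base or has $r_a(x^\circ_a)>\tau$. There are $O(n)$ exceptional units.

**Restart$(\Gamma)$**

1. Delete each set with $z_S\le5\tau$. Lower every other $z_S$ by $4\tau$.
2. Minimize $\sum_a r_a(x_a)+\tau\|b-Ax\|_1$ over fractional assignments, with $r_a$ extended linearly. Add optimal dual potentials, which lie in $[-\tau,\tau]$, to $y$. Round an optimal solution to an assignment $x^1$.
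3. Call the maximal sets *clusters*. Subdivide each exceptional unit that leaves a cluster once next to each of its ends, putting its cost on the middle piece. Choose the new potentials so that the end pieces have $r\equiv0$. In $x^1$, give each end piece that leaves a cluster its pattern value.
4. For each cluster $K$, form the following network on $K$.
   - (a) It contains the units inside $K$, with costs $c_a-y\cdot A_a$.
   - (b) Its demands are those that remain when the units leaving $K$ are fixed as in $x^1$.
   - (c) Each $v\in K$ gets two new half-edges, one of each sign, of capacity $n^4$ and cost $Z(v)=\sum_{S\ni v}z_S$.

   Recursively compute a state without holes for this network, for costs perturbed by at most $\eta'=\Gamma/(16n)$ in total.
5. Inside each cluster, adopt the returned assignment, sets and cost perturbations, and add the returned potentials to $y$. On the original units leaving $K$, the new patterns are given by $x^1$. Seal each new half-edge unit that has value 1 or is a base, and discard the others.

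**Lemma 5.** *Apart from its recursive calls, Restart takes $\tilde O(n^2)$ time. It produces a state with $O(n)$ vertices, $O(n)$ holes and no large set. The costs change by at most $\Gamma/8$ in total, and $x^\circ$, extended to the new units, has gap $O(\Gamma)$.*

*Proof.* Step 1 makes only the bases cheaper to flip, so it raises $\operatorname{gap}(x^\circ)$ by $O(n\tau)=O(\Gamma)$.

The program in step 2 is a minimum cost flow problem on the usual double cover, which has one node per port. By (F) we obtain a half-integral optimum with at most one fractional unit per group of interchangeable units. Its value lies between 0 and $\operatorname{gap}(x^\circ)$, so it has $\|b-Ax\|_1=O(n)$. By duality, the new potentials lower $\operatorname{gap}(x^\circ)$ by exactly this value.

The fractional units now have $r\equiv0$. Partition them into $O(n)$ walks without repeated units, and round along each walk so that the changes cancel at its interior vertices. Then $x^1$ has $O(n)$ holes, and $r_a(x^1_a)=0$ for all $a$.

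Consider a nonexceptional unit leaving a surviving set. Flipping it from its value in $x^\circ$ now costs at least $-\tau+4\tau-2\tau>0$. So in $x^1$ it follows the patterns of all sets that it leaves. Step 3 adds $O(n)$ vertices and holes and does not change $\operatorname{gap}(x^\circ)$. After it, every unit leaving a cluster follows the patterns in $x^1$.

*The number of new holes.* Let $x'$ be the assignment returned for $K$. Its cost is within $\eta'$ of optimal. Take the new half-edges to be 0 in $x^1$, and decompose the difference between $x'$ and $x^1$ into trails.

With the costs of step 4(a), every nonexceptional interior arc of $x^1$ has nonnegative cost, namely its slack plus the values of the sets it leaves. A trail that joins two new half-edge units and has no exceptional unit therefore costs at least $2\tau>\eta'$. Removing it from $x'$ would contradict near-optimality. So each new half-edge unit of value 1 lies on a trail that contains an exceptional unit or ends at a hole of $x^1$. Over all clusters, step 5 thus seals $O(n)$ units.

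*The slacks.* The recursive call perturbs the costs of $O(|K|^2)$ half-edge units, since only the purchases of its last scale do so. Hence each new half-edge has an *untouched* unit, which has value 0 and its original cost, and is not a base.

Take an arc leaving $K$ at port $p$. Step 5 increases its slack by $Z(v)$ minus the contribution of the returned dual at $p$. This is precisely the slack of an untouched unit at $p$, which is nonnegative. So step 5 produces a state.

*The gap.* Define a feasible assignment $x^K$ for the network of $K$. It agrees with $x^\circ$ inside $K$. It also takes one untouched half-edge unit for each unit leaving $K$ on which $x^\circ$ and $x^1$ differ. The same construction supplies a feasible assignment with which to start the recursive call.

The old sets in $K$, with zero potentials, form a dual for this network in which the new half-edges have $r\equiv0$. Write $\operatorname{gap}_K$ for its gap function. The old gap of $x^\circ$ is $\sum_K\operatorname{gap}_K(x^K)$ plus the reduced costs of the units not inside clusters.

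By the preceding calculation of slacks, the new gap is at most the same sum with each $\operatorname{gap}_K(x^K)$ replaced by the gap of $x^K$ in the returned state. In terms of the costs $c^K$ of step 4, that gap is at most
$$c^K\!\cdot x^K-c^K\!\cdot x'+\eta'=\operatorname{gap}_K(x^K)-\operatorname{gap}_K(x')+\eta'\le\operatorname{gap}_K(x^K)+\eta' .$$
There are at most $2n$ clusters, which gives the remaining bounds. ∎

### 4.3. The recursion

The main procedure receives a network, a feasible assignment and a tolerance $\eta>0$. It returns a state without holes, for costs within total distance $\eta$ of the given ones.

**Solve$(\eta)$**

1. If $n\le L^5$, solve the fractional problem and round it as in Lemma 5. This gives a state with $O(n)$ holes. Fill them by full searches and return.
2. Put $y=0$, $\mathcal B=\emptyset$ and $\Gamma=\Gamma_0:=\eta+\sum_a|c_a|$.
3. Repeat the following *scale*.
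   - (a) Run Restart$(\Gamma)$ and Reduce$(\Gamma)$.
   - (b) Fill each remaining hole by a *temporary* half-edge unit of value 1 and pattern 0, with its cost chosen so that $r\equiv0$. Clean the auxiliary vertices of this scale that meet no such unit.
   - (c) If $\Gamma\le\eta$, go to step 4.
   - (d) Undo the cost perturbations, delete the large sets, and halve $\Gamma$.
4. Seal all temporary half-edges. Fill the resulting holes by full searches, clean all auxiliary vertices, and return.

**Theorem 1.** *Consider a network on $n$ vertices with $O(1)$ columns supported on each vertex or pair of vertices. Suppose that its costs are integers of absolute value at most $W$, and that its demands and capacities are integers of absolute value at most $U$. There is a randomized algorithm that runs in $n^2\log^{O(1)}(nWU)$ time and, with high probability, finds a feasible integral solution of minimum cost or reports that none exists.*

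*Proof.* Add at each vertex a half-edge that can meet its demand, at a cost exceeding the sum of all $|c_a|$. This gives a feasible starting assignment. An optimum uses these half-edges only if the input is infeasible. Run Solve$(1/2)$.

*Correctness.* We claim that every scale starts with a $\Gamma$-certificate. This is clear for the first scale. In any scale, Lemmas 4 and 5 show that step 3(a) perturbs the costs by at most $\Gamma/4$. Step 3(b) leaves a state without holes, by Proposition 1. Undoing the perturbation creates a gap of at most $\Gamma/4$. Deleting a set raises the gap by at most its value, so the large sets add at most $\Gamma/8$. The result is a $\Gamma/2$-certificate.

We show below that there are at most $L$ scales. Each retains at most $k_0$ auxiliary vertices, so the network has at most $2n$ vertices between scales. Step 4 starts with at most $k_0L$ holes. Its network is feasible, so by (3) every full search succeeds.

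The returned assignment is thus optimal for costs within total distance $\eta$ of the given ones, and its true cost is within $\eta$ of optimal. At the top level the costs are integers and $\eta=1/2$, so it is optimal.

*The number of scales.* The largest value of $|y_v|+\sum_{S\ni v}z_S$ grows by $O(\Gamma)$ in a scale. Indeed, step 2 of Restart raises it by at most $\tau$, and full searches raise it at rate at most 1. Step 3 of Restart does not raise it. Neither does step 5, because untouched units of both signs have nonnegative slack.

The costs passed to recursive calls are therefore $O(\Gamma_0)$. Every network has $(nU)^{O(1)}$ units, in terms of the original input. So $\Gamma_0/\eta$ grows by a factor $(nU)^{O(1)}$ per level of recursion. There are $O(\log n)$ levels, and hence every call has at most $L$ scales.

*Precision.* The thresholds can be rounded to dyadic rationals. A full search adds $O(1)$ bits to the denominators, and a purchase adds none. In step 3(d) we round $y$, $z$ and the temporary costs to a dyadic grid of spacing about $\Gamma/(CnN)$. This uses at most the spare $\Gamma/8$ of gap.

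A call then needs only $\tilde O(1)$ more bits than its recursive calls. All numbers therefore have $\tilde O(1)$ bits, and (F) applies after scaling.

*Time.* The network of a cluster $K$ has $O(|K|^2)$ columns. In each scale, $\sum_K|K|^2\le2n^2/\rho$. Thus the sum of the squared sizes of all recursive calls made by one call is at most $2Ln^2/\rho=n^2/2$. The work of a call outside its recursive calls is $\tilde O(n^2)$, also in the base case. The total is a geometric sum, which is $\tilde O(n^2)$.

Each flow computation can be checked by its potentials and repeated up to $L$ times. Each of the $(nL)^{O(1)}$ bad events then has probability $2^{-\Omega(L)}$. We abort if the time bound is exceeded. ∎

### 4.4. Consequences

**Corollary 1.** *In a simple graph with integral weights of absolute value at most $W$, and integral quotas and capacities at most $U$, each of the following can be computed with high probability in $n^2\log^{O(1)}(nWU)$ time.*

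1. *A maximum weight capacitated b-matching.*
2. *A maximum or minimum weight capacitated b-matching that meets every quota exactly, if one exists. This includes $f$-factors and perfect matchings.*
3. *A minimum weight $T$-join, if one exists. This gives a test for a negative cycle and, if there is none, a shortest path between two given vertices.*

*Proof.* Give each edge a column with two entries $+1$, and cost $-w(e)$ or $w(e)$ as appropriate. This proves part 2. For part 1, add at each vertex $v$ a half-edge of cost zero and capacity $b(v)$.

For part 3, use unit capacities, with demand 1 on $T$ and 0 elsewhere. For each $v$, add a vertex $v'$ of demand zero and two columns of cost zero and capacity $n$. Their entries at $(v,v')$ are $(-1,+1)$ and $(-1,-1)$. Together they absorb any even degree at $v$. The last two statements are the cases $T=\emptyset$ and $|T|=2$. ∎

## 5. Conclusions and open problems

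We solved maximum weight capacitated *b*-matching in simple general graphs in randomized $\tilde O(n^2)$ time. On dense simple graphs with polynomially bounded integral data, weights, capacities and odd cycles together therefore cost only logarithmic factors more than reading the input.

The main open problem is to obtain almost linear time on sparse graphs, even for $b\equiv1$. It would also be interesting to find a deterministic or strongly polynomial version, and to handle arbitrarily many parallel edges in $\tilde O(m+n^2)$ time.
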